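\documentclass[]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ep}{\epsilon}
\newcommand{\oX}{\overline{X}}
\newcommand{\oY}{\overline{Y}}
\newcommand{\oZ}{\overline{Z}}
\newcommand{\val}[2]{\langle #1\rangle_{#2}}

\begin{document}

\title{Two-Sided Binarization Can Destroy a Secret Key at Every Block Length}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
\noindent\textbf{Abstract}:
A binarization compresses a party's samples from a joint distribution into one bit.
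Binarizations have been proposed as a test of whether a distribution contains a secret key.
We ask whether a positive secret-key rate always survives some binarization by both parties, and we prove that it does not.
Take any finite distribution in which every pair of symbols of Alice and Bob occurs and Eve's conditional distributions are linearly independent.
Let Alice and Bob lose their symbols independently, and let Eve see their data whenever a loss occurs.
A positive secret-key rate then stays positive.
However, if the losses are heavy enough, every pair of binarizations of every number of copies has secret-key rate exactly $0$.
For any $\eta>0$, heavy enough losses also make the intrinsic information of the two bits vanish, provided that Eve is shown the bits with probability $\eta$.
In contrast, for every finite distribution with positive secret-key rate, some binarization by Bob alone retains positive intrinsic information.
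For our lossy distributions, this turns extractable secrecy into bound secrecy.
\end{abstract}

\maketitle

\section{Introduction}

Suppose that Alice, Bob, and an eavesdropper Eve each receive one component of many independent samples from a known distribution. By talking over a public channel, Alice and Bob can sometimes turn their samples into a key about which Eve knows almost nothing \cite{Maurer93}. Proving that they cannot do so is difficult, because there is no limit on the number of samples or on the length of their conversation.

Gisin, Renner, and Wolf \cite{GRW02} studied a way of simplifying this task. Each honest party compresses a block of $N$ samples into a single bit, and one asks whether the two bits contain any secrecy. There is a quantum parallel: a state is distillable exactly when some number of copies can be locally projected onto an entangled pair of qubits \cite{HHH98}. Khesin, Tung, and Vedula \cite{KTV} developed this idea into a program for proving the existence of \textit{bound secrecy}, which is secrecy that yields no key. They considered a two-sided test, in which both parties binarize, and a one-sided test, in which only Bob does.

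Bound secrecy has since been found by Pauwels, Gisin, and Renner \cite{PGR}, using a comparison of eavesdroppers due to Gohari, G\"unl\"u, and Kramer \cite{GGK}. Related converses now determine noise thresholds in quantum key distribution \cite{SBE,MS}. These arguments do not use binarizations, and they leave open a more basic question, which we have not seen asked.

\begin{quote}
\textit{If a distribution contains a secret key, must some binarization of some number of copies still contain one?}
\end{quote}

For one copy, it is not surprising that compression can lose the key. With an unlimited block length, however, the bits may be parities, hashes, or indicators of exponentially rare events. Moreover, Alice and Bob may then run any public protocol on any number of such pairs of bits. The criterion of \cite{GGK} shows that three output values per party always suffice.

We prove that two values per party do not. Every generic distribution with a key becomes a counterexample after sufficiently heavy losses, and there is an explicit counterexample in which Alice and Bob each have three symbols. Informally, a bit can carry either the key or the report that a sample was lost, and no coding across copies lets it do both. Like the converses above, our proof compares Eve with a fictitious observer who decouples Alice from Bob. The new feature is that this comparison is false for the distribution itself, which has a key. It becomes true only after binarization, and it does so at every block length.

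Section \ref{background} collects definitions and the published results that we use. Section \ref{main} states and proves the main theorem. Section \ref{implications} gives an explicit example and explains what the theorem does and does not say about the two-sided test. Section \ref{onesided} shows that the one-sided test never misses a key, and that binarization can create bound secrecy.

\section{Background}
\label{background}

All alphabets are finite. Alice, Bob, and Eve hold $X$, $Y$, and $Z$, respectively. We write $S(X:Y\|Z)$ for the \textit{secret-key rate}, the largest number of key bits per sample that Alice and Bob can generate with unlimited two-way public discussion \cite{Maurer93}.

\begin{definition}[\cite{MW99}]
The \textit{intrinsic information} is $I(X:Y\downarrow Z):=\inf I(X:Y|\oZ)$, where the infimum runs over all channels $P_{\oZ|Z}$.
\end{definition}

The infimum is attained \cite{CRW03}, and $S(X:Y\|Z)\le I(X:Y\downarrow Z)$ \cite{MW99}. A distribution is \textit{bound secret} if its secret-key rate is $0$ and its intrinsic information is positive.

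\begin{definition}
A \textit{binarization} is a channel with output alphabet $\{0,1\}$. If Alice and Bob independently apply binarizations to $X^N$ and $Y^N$ and obtain $\oX$ and $\oY$, we call the triple $(\oX,\oY,Z^N)$ a \textit{two-sided binarization} of $N$ copies. We call $(X^N,\oY,Z^N)$ a \textit{one-sided binarization}.
\end{definition}

No communication takes place during a binarization. The resulting triple is a distribution in its own right, and its secret-key rate allows unlimited communication.

A channel $P_{Z|XY}$ is \textit{less noisy} than a channel $P_{J|XY}$ if $I(U:Z)\ge I(U:J)$ for every joint distribution of an auxiliary variable $U$ and the input $XY$ \cite{KM77}.

\begin{theorem}[{\cite[Proposition 1]{GGK}; see also \cite[Eq.~(8)]{PGR}}]
\label{lessnoisy}
If $P_{Z|XY}$ is less noisy than $P_{J|XY}$, then $S(X:Y\|Z)\le S(X:Y\|J)$. In particular, $S(X:Y\|Z)=0$ if in addition $X$ and $Y$ are independent given $J$.
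\end{theorem}

In the next statement, $\mathrm{Ch}(P,Q)=-\log\inf_{0<\alpha<1}\sum_zP(z)^\alpha Q(z)^{1-\alpha}$ is the Chernoff information.

\begin{theorem}[{\cite[Theorem 4]{GGK}}]
\label{criterion}
The following are equivalent.
\begin{itemize}
\item[(i)] $S(X:Y\|Z)>0$.
\item[(ii)] For some $N$ there are disjoint sets $A_0,A_1\subseteq\mathcal X^N$ and disjoint sets $B_0,B_1\subseteq\mathcal Y^N$ such that the events $E_{ab}=\{X^N\in A_a,\,Y^N\in B_b\}$ satisfy
\[\mathrm{Ch}\big(P_{Z^N|E_{00}},P_{Z^N|E_{11}}\big)<\frac12\log\frac{P(E_{00})P(E_{11})}{P(E_{01})P(E_{10})}.\]
\item[(iii)] For every $\delta>0$, some protocol on some number $N$ of copies, with transcript $F$, outputs bits $K_A,K_B$ such that $P_{K_AK_BFZ^N}$ is within total variation distance $\delta$ of $\frac12\one_{\{K_A=K_B\}}P_{FZ^N}$.
\end{itemize}
\end{theorem}

We compare observers through convex functions. Let $\Theta$ be a random variable with $d$ values, and let $\Phi:\R^d_{\ge0}\to\R$ be \textit{sublinear}, meaning convex and positively homogeneous. The \textit{value} of an observation $T$ is
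\[\val{T}{\Phi}:=\sum_t\Phi\big(P_{\Theta T}(\cdot,t)\big).\]
By sublinearity, passing $T$ through a channel cannot increase its value. Blackwell's theorem is the converse.

\begin{theorem}[\cite{Blackwell}]
\label{blackwell}
Suppose that $\val{T}{\Psi}\ge\val{T'}{\Psi}$ whenever $\Psi$ is a maximum of finitely many linear forms. Then some channel applied to $T$ has an output $\overline T$ with $P_{\Theta\overline T}=P_{\Theta T'}$.
\end{theorem}

\section{A Key That No Two-Sided Binarization Preserves}
\label{main}

\begin{definition}
A distribution $P_{XYZ}$ is \textit{generic} if $P_{XY}(x,y)>0$ for all $x,y$ and the $|\mathcal X||\mathcal Y|$ vectors $P_{Z|X=x,Y=y}$ are linearly independent.
\end{definition}

When $|\mathcal Z|\ge|\mathcal X||\mathcal Y|$, the generic distributions form a dense open set.

\begin{definition}
For $0<\ep<1$, the \textit{lossy version} $(X_\ep,Y_\ep,Z_\ep)$ of $P_{XYZ}$ is defined as follows. Independently of each other and of $XYZ$, Alice and Bob each keep their symbol with probability $\ep$ and otherwise receive a new symbol $\bot$. Let $\mathsf C$ be the event that both symbols are kept. On $\mathsf C$, Eve receives $Z_\ep=Z$. Off $\mathsf C$, she receives $Z_\ep=(X_\ep,Y_\ep)$, regarded as a symbol outside $\mathcal Z$.
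\end{definition}

We can now state our main theorem.

\begin{theorem}
\label{maintheorem}
Let $P_{XYZ}$ be generic and let $0<\eta<1$. For every $\ep$, we have
\[S(X_\ep:Y_\ep\|Z_\ep)\ge\ep^2S(X:Y\|Z).\]
However, there is an $\ep_0>0$ such that the following hold for every $\ep\le\ep_0$, every $N$, and all binarizations $\oX$ of $X_\ep^N$ and $\oY$ of $Y_\ep^N$.
\begin{itemize}
\item[(a)] $S(\oX:\oY\|Z_\ep^N)=0$.
\item[(b)] $I(\oX:\oY\downarrow Z_\ep^N\Lambda)=0$, where $\Lambda$ is the output of an independent erasure channel that reveals $(\oX,\oY)$ with probability $\eta$.
\end{itemize}
For part (a), the number $\ep_0$ depends only on $P_{XYZ}$.
\end{theorem}

The first inequality holds because Alice and Bob can announce their losses and keep the rounds in which $\mathsf C$ occurs. The rest of this section proves (a) and (b).

We construct an observer $J$ who decouples Alice from Bob, and we show that Eve is better informed than $J$ about the two bits. For one copy there are two cases. If every outcome of the bits comes mostly from lost rounds, then what $J$ knows about the kept rounds is diluted (Lemma \ref{diluted}). If some outcome does not, then Eve can imitate $J$ exactly (Lemma \ref{concentrated}). We then exchange $J$ for Eve's variable one copy at a time (Lemma \ref{hybrid}).

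\begin{lemma}
\label{decoupler}
There are a finite random variable $J$, with $n$ values, and a number $0<\gamma\le1/(3n)$ such that $X$ and $Y$ are independent given $J$ and
\[\phi_j(x,y):=P(J=j\,|\,X=x,Y=y)\ge\gamma\qquad\text{for all }j,x,y.\]
\end{lemma}

\begin{proof}
Consider the channel that independently replaces each entry of a pair $(x,y)$ by a uniform symbol with probability $\delta$. Its matrix tends to the identity as $\delta\to0$, and $P_{XY}$ is strictly positive. So for small $\delta>0$, the distribution $P_{XY}$ is the image of a strictly positive input distribution. Let $J$ be that input. Then $X$ and $Y$ are independent given $J$, and every triple $(j,x,y)$ has positive probability. Any sufficiently small $\gamma$ works.
\end{proof}

We generate $J$ from $XY$ with fresh randomness. Then $X_\ep$ and $Y_\ep$ are also independent given $J$. The random variable
\[W_j:=P(J=j\,|\,X_\ep,Y_\ep)\]
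equals $\phi_j(X,Y)$ on $\mathsf C$. It is always an average of values of $\phi_j$, so $W_j\ge\gamma$.

Put $\lambda=n\gamma$ and $m=|\mathcal Z|$. By linear independence, every function of $(x,y)$ is the conditional expectation of a real function of $Z$. We fix functions $\tau_j$ and a constant $M$ with
\begin{equation}
\label{tau}
\E[\tau_j(Z)\,|\,X,Y]=\frac{n\phi_j(X,Y)-1}{\lambda},\qquad M:=\max\Big(1,\ m\max_{j,z}|\tau_j(z)|\Big).
\end{equation}

Our comparison holds for the following class of functions. Inequalities between vectors are meant entrywise.

\begin{definition}
Let $\Phi:\R^d_{\ge0}\to\R$ be continuous, sublinear, and differentiable on the open orthant. For $p>0$, write
\[B_p(h):=\Phi(p+h)-\Phi(p)-\nabla\Phi(p)\cdot h.\]
For $K\ge1$, we call $\Phi$ \textit{$K$-regular} if
\[B_p(th)\le Kt^2B_p(h)\qquad\text{whenever }p>0,\quad0\le h\le p,\quad|t|\le\tfrac12.\]
\end{definition}

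In the next three lemmas, we fix $K$ and assume that
\begin{equation}
\label{small}
\kappa:=\frac{\ep}{1-\ep}\le\gamma s,\qquad\text{where}\quad s:=\frac1{4KM^2}.
\end{equation}
The first two lemmas concern a vector $V\in\R^d_{\ge0}$ that is a function of $(X_\ep,Y_\ep)$. We write $p=\E[V]$ and $c=\E[V\one_{\mathsf C}]$. Both lemmas establish the one-copy inequality
\begin{equation}
\label{onecopy}
\sum_j\Phi\big(\E[VW_j]\big)\le\sum_z\Phi\big(\E[V\one_{\{Z_\ep=z\}}]\big),
\end{equation}
where $z$ runs over all values of $Z_\ep$.

\begin{lemma}
\label{diluted}
If $c\le sp$, then \eqref{onecopy} holds for every $K$-regular $\Phi$.
\end{lemma}

\begin{proof}
Adding a positive constant to every entry of $V$ preserves the hypothesis, since $P(\mathsf C)=\ep^2\le s$. By continuity we may therefore assume that $p>0$. Subtracting a linear form from $\Phi$ changes both sides of \eqref{onecopy} equally and does not change $B_p$. We subtract $q\mapsto\nabla\Phi(p)\cdot q$. Homogeneity gives $\Phi(p)=\nabla\Phi(p)\cdot p$, so after the subtraction we have $\Phi\ge0$ and $\Phi(p+h)=B_p(h)$. Let $G$ denote the right side of \eqref{onecopy}.

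First, we split $W_j$ into a part that Eve can produce and a remainder. Define
\[
D_j=\begin{cases}1/n&\text{on }\mathsf C,\\ (W_j-\gamma)/(1-\lambda)&\text{off }\mathsf C,\end{cases}
\qquad\qquad
\Delta_j=\frac{nW_j-1}{\lambda}\,\one_{\mathsf C}.
\]
Then $W_j=(1-\lambda)D_j+\frac\lambda n(1+\Delta_j)$. The $D_j$ are nonnegative functions of $Z_\ep$ with sum $1$. They describe a channel for Eve, so
\begin{equation}
\label{firstpart}
\sum_j\Phi(\E[VD_j])\le G.
\end{equation}

Next, we bound the remainder. For $z\in\mathcal Z$, let $h_z=\E[V\one_{\{Z_\ep=z\}}]$, so that $0\le h_z\le c\le sp$. By \eqref{tau},
\begin{equation}
\label{average}
\E[V(1+\Delta_j)]=\frac1m\sum_{z\in\mathcal Z}\big(p+m\tau_j(z)h_z\big).
\end{equation}
Write $m\tau_j(z)h_z=th$, with $h=(1-s)h_z/s$ and $t=m\tau_j(z)s/(1-s)$. Then $0\le h\le p$ and $|t|\le2Ms\le\frac12$. In particular, every term of \eqref{average} is a positive vector. Regularity and the choice of $s$ give
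\[\Phi\big(p+m\tau_j(z)h_z\big)\le4KM^2s^2\,\Phi(p+h)=s\,\Phi(p+h)=\Phi\big(sp+(1-s)h_z\big).\]
The last argument is $\E[VD]$ for $D=s+(1-s)\one_{\{Z_\ep=z\}}$. The pair $(D,1-D)$ is a channel for Eve and $\Phi\ge0$, so the last expression is at most $G$. By \eqref{average} and convexity, $\Phi(\E[V(1+\Delta_j)])\le G$ for each $j$.

Combining this with \eqref{firstpart} and sublinearity, the left side of \eqref{onecopy} is at most $(1-\lambda)G+\lambda G=G$.
\end{proof}

\begin{lemma}
\label{concentrated}
Let $V=(V_{ab})_{a,b\in\{0,1\}}$. Suppose that each row sum $V_{a0}+V_{a1}$ is a function of $X_\ep$ and each column sum $V_{0b}+V_{1b}$ is a function of $Y_\ep$. If $c_\theta>sp_\theta$ for some entry $\theta$, then \eqref{onecopy} holds for every sublinear $\Phi$.
\end{lemma}

\begin{proof}
For a function $\phi$ on $\mathcal X\times\mathcal Y$, define a function $\phi^\circ$ of $(X_\ep,Y_\ep)$ by
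\begin{align*}
\phi^\circ(x,y)&=\phi(x,y),&\phi^\circ(x,\bot)&=-\kappa\,\E[\phi\,|\,X=x],\\
\phi^\circ(\bot,y)&=-\kappa\,\E[\phi\,|\,Y=y],&\phi^\circ(\bot,\bot)&=\kappa^2\,\E[\phi].
\end{align*}
The map $\phi\mapsto\phi^\circ$ is linear. Since $(1-\ep)\kappa=\ep$, we have $\E[\phi^\circ|X_\ep]=\E[\phi^\circ|Y_\ep]=0$. Hence the $2\times2$ table $\E[V\phi^\circ]$ has zero row sums and zero column sums. Such a table vanishes as soon as one of its entries does.

We have $\phi_j^\circ\ge\gamma$ on $\mathsf C$ and $\phi_j^\circ\ge-\kappa$ elsewhere. Thus \eqref{small} gives
\[\E[V_\theta\phi_j^\circ]\ge\gamma c_\theta-\kappa p_\theta>0.\]
Since $\sum_j\phi_j$ is the constant function $1$, the numbers $\mu_j=\E[V_\theta\phi_j^\circ]/\E[V_\theta1^\circ]$ are positive and sum to $1$. The entry $\theta$ of the table $\E[V(\phi_j-\mu_j)^\circ]$ is zero by construction, so the whole table is zero.

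Now set $D_j=W_j-(\phi_j-\mu_j)^\circ$. Then $\sum_jD_j=1$ and $\E[VD_j]=\E[VW_j]$. On $\mathsf C$, the variable $D_j$ equals the positive constant $\mu_j$. Off $\mathsf C$, it is a function of $(X_\ep,Y_\ep)=Z_\ep$ and is at least $\gamma-\kappa\ge0$. So $(D_j)$ is a channel for Eve that reproduces the vectors $\E[VW_j]$, and \eqref{onecopy} follows.
\end{proof}

\begin{remark}
This is the step that requires both outputs to be binary. The $k\times l$ tables with zero margins form a space of dimension $(k-1)(l-1)$, and the proof has only one free parameter $\mu_j$ for each $j$.
\end{remark}

The next proof follows the usual argument that the less noisy order is preserved under products \cite{KM77}. The point is that the hypothesis on row and column sums survives conditioning on the other copies, even though the independence of the two binarizations does not.

\begin{lemma}
\label{hybrid}
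Let $\Theta=(\oX,\oY)$, where $\oX$ and $\oY$ are binarizations of $X_\ep^N$ and $Y_\ep^N$. Then $\val{J^N}{\Phi}\le\val{Z_\ep^N}{\Phi}$ for every $K$-regular $\Phi$.
\end{lemma}

\begin{proof}
Let $T_i$ consist of $Z_\ep$ in copies $1,\dots,i$ and $J$ in copies $i+1,\dots,N$. It suffices to prove that $\val{T_{i-1}}{\Phi}\le\val{T_i}{\Phi}$. Let $O$ consist of the $N-1$ components that $T_{i-1}$ and $T_i$ share. For each value $o$ of positive probability, define
\begin{equation}
\label{conditioned}
V^o_\theta=P(\Theta=\theta\,|\,O=o,\,X_{\ep,i},\,Y_{\ep,i}).
\end{equation}
The copies are independent, and $\Theta$ is generated from $(X_\ep^N,Y_\ep^N)$. Therefore, with all expectations taken over copy $i$,
\[\val{T_{i-1}}{\Phi}=\sum_oP(o)\sum_j\Phi(\E[V^oW_j]),\qquad
\val{T_i}{\Phi}=\sum_oP(o)\sum_z\Phi(\E[V^o\one_{\{Z_\ep=z\}}]).\]
A row sum of $V^o$ is a conditional probability of $\oX=a$. It does not depend on $Y_{\ep,i}$, because $\oX$ is generated from $X_{\ep,i}$ and the other copies. Similarly, the column sums do not depend on $X_{\ep,i}$. Hence, for each $o$, either Lemma \ref{diluted} or Lemma \ref{concentrated} applies to $V^o$.
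\end{proof}

It remains to find enough regular functions. For $\beta(t)=\Phi(p+th)$, we will use Taylor's formula
\begin{equation}
\label{taylor}
B_p(th)=\int_0^t(t-u)\beta''(u)\,du.
\end{equation}

\begin{lemma}
\label{entropy}
Let $\ell_u$ be finitely many nonzero linear forms on $\R^d$ with nonnegative coefficients, and let $\ell=\sum_u\ell_u$. Then $\Phi(q)=\sum_u\ell_u(q)\ln\big(\ell_u(q)/\ell(q)\big)$ is $64$-regular.
\end{lemma}

\begin{proof}
The function is continuous with the usual convention at $0$, and it is sublinear by the log-sum inequality. Let $0\le h\le p$ and $p_t=p+th$. Lagrange's identity gives
\[\beta''(t)=\sum_u\frac{\ell_u(h)^2}{\ell_u(p_t)}-\frac{\ell(h)^2}{\ell(p_t)}
=\sum_{u<u'}\frac{\big(\ell_u(h)\ell_{u'}(p)-\ell_{u'}(h)\ell_u(p)\big)^2}{\ell_u(p_t)\,\ell_{u'}(p_t)\,\ell(p_t)}.\]
For $-\frac12\le t\le1$ we have $p/2\le p_t\le2p$, so $\beta''(t)$ is within a factor of $8$ of $\beta''(0)$. By \eqref{taylor}, $B_p(th)\le4t^2\beta''(0)$ for $|t|\le\frac12$, while $B_p(h)\ge\beta''(0)/16$.
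\end{proof}

For part (b), we make a function regular by smoothing it. The idea that independent noise can produce dominance also appears in \cite{PST}. We write $\odot$ for the entrywise product. For $L>1$, let $\zeta_1,\dots,\zeta_4$ be independent with density $\frac L2e^{-L|\zeta|}$, and let $R_\theta=(1-L^{-2})e^{\zeta_\theta}$. Then $\E[R_\theta]=1$.

\begin{lemma}
\label{smoothing}
Let $\Psi=(\sum_i\ell_i^k)^{1/k}$, where $k\ge2$ and the $\ell_i$ are finitely many linear forms on $\R^4$ with positive coefficients. Then $\Phi(q)=\E[\Psi(R\odot q)]$ is $K_L$-regular, where $K_L$ depends only on $L$.
\end{lemma}

\begin{proof}
The function $\Psi$ is sublinear, has bounded gradient, and is smooth on the open orthant. Let $\mathcal H_q(\omega)$ be its second derivative at $q$ in the direction $q\odot\omega$. Then $0\le\mathcal H_q(\omega)\le(k-1)\|\omega\|_\infty^2\Psi(q)$. So we may differentiate under the expectation, and $H_q(\omega):=\E[\mathcal H_{R\odot q}(\omega)]$ is a nonnegative quadratic form in $\omega$.

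Replacing $q$ by $q\odot w$ shifts each $\zeta_\theta$ by $\ln w_\theta$. For $w\in[\frac12,2]^4$, this changes the joint density by a factor of at most $16^L$. Hence
\begin{equation}
\label{shift}
16^{-L}H_q(\omega)\le H_{q\odot w}(\omega)\le16^LH_q(\omega).
\end{equation}

Write $h=p\odot\omega$ with $\omega\in[0,1]^4$, and let $-\frac12\le t\le1$. With entrywise division,
\[\beta''(t)=H_{p\odot(1+t\omega)}\Big(\frac{\omega}{1+t\omega}\Big).\]
Let $\Pi(t)=\prod_\theta(1+t\omega_\theta)$, which lies in $[\frac1{16},16]$. The entries of $\Pi(t)\,\omega/(1+t\omega)$ are polynomials of degree at most $3$. Thus
\[Q(t):=H_p\Big(\frac{\Pi(t)\,\omega}{1+t\omega}\Big)\]
is a nonnegative polynomial of degree at most $6$. By \eqref{shift}, $\beta''(t)$ is within a factor of $A=16^{L+2}$ of $Q(t)$.

All norms on the polynomials of degree at most $6$ are equivalent. So there is an absolute constant $C_0\ge1$ with $\max_{|t|\le1/2}Q(t)\le C_0\int_0^1(1-u)Q(u)\,du$. By \eqref{taylor}, we may take $K_L=C_0A^2$.
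\end{proof}

We now have everything needed for Theorem \ref{maintheorem}.

\begin{proof}[Proof of Theorem \ref{maintheorem}]
Let $\Theta=(\oX,\oY)$, and note that $\oX$ and $\oY$ are independent given $J^N$.

(a) Assume \eqref{small} with $K=64$. If either bit is constant, the rate is $0$. Otherwise all four values of $\Theta$ have positive probability, because $(X_\ep^N,Y_\ep^N)$ has full support. Take any input distribution $Q_{U\Theta}$, discard the values of $U$ of probability zero, and set
\[\ell_u(q)=\sum_\theta\frac{Q_{U\Theta}(u,\theta)}{P_\Theta(\theta)}\,q_\theta.\]
If this input is sent through a channel $P_{T|\Theta}$, then $(U,T)=(u,t)$ has probability $\ell_u(P_{\Theta T}(\cdot,t))$. For the function $\Phi$ of Lemma \ref{entropy}, this means that $\val{T}{\Phi}=-H(U|T)$, measured in nats. Lemma \ref{hybrid} now gives $H(U|Z_\ep^N)\le H(U|J^N)$. So $P_{Z_\ep^N|\Theta}$ is less noisy than $P_{J^N|\Theta}$, and Theorem \ref{lessnoisy} gives (a).

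(b) Let $R_*=\min_\theta R_\theta$. Since $\E[R_*]\to1$ as $L\to\infty$, we can choose $L$ with $\eta':=1-\E[R_*]\le\eta$. Assume \eqref{small} with $K=K_L$, and let $\Psi$ and $\Phi$ be as in Lemma \ref{smoothing}. Writing $e_\theta$ for the unit vectors, we have $R\odot q=R_*q+\sum_\theta(R_\theta-R_*)q_\theta e_\theta$. Jensen's inequality and sublinearity give
\[\Psi(q)\le\Phi(q)\le(1-\eta')\Psi(q)+\eta'\sum_\theta\Psi(q_\theta e_\theta)\le(1-\eta)\Psi(q)+\eta\sum_\theta\Psi(q_\theta e_\theta).\]
Together with Lemma \ref{hybrid}, this yields
\[\val{J^N}{\Psi}\le\val{J^N}{\Phi}\le\val{Z_\ep^N}{\Phi}\le\val{Z_\ep^N\Lambda}{\Psi}.\]
Letting $k\to\infty$, the outer inequality holds for $\Psi=\max_i\ell_i$. Adding one linear form to all the $\ell_i$ changes both sides equally, so the coefficients need not be positive. By Theorem \ref{blackwell}, Eve can process $(Z_\ep^N,\Lambda)$ into a variable that has the same joint distribution with $\Theta$ as $J^N$ has. Given that variable, the two bits are independent.
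\end{proof}

\section{Implications and Extensions}
\label{implications}

The constants in part (a) are explicit.

\begin{corollary}
\label{example}
Let $X$ and $Y$ be uniform bits that differ with probability $3/8$. Let $Z$ equal $(X,Y)$ with probability $1/3$ and be an erasure otherwise. For $\ep=10^{-7}$, the lossy version has positive secret-key rate, but every two-sided binarization of every number of copies has secret-key rate $0$.
\end{corollary}

\begin{proof}
The distribution is generic. It has positive rate because the erasure probability $2/3$ exceeds the threshold $P(X\ne Y)/P(X=Y)=3/5$ of \cite[Theorem 14]{MW99}. Take $J$ to be a uniform bit, and let $X$ and $Y$ independently differ from it with probability $1/4$. Then $\phi_j\in\{\frac1{10},\frac12,\frac9{10}\}$, so we may use $n=2$, $\gamma=\frac1{10}$, and $\lambda=\frac15$. The function $(n\phi_j-1)/\lambda$ takes values in $\{-4,0,4\}$. Let $\tau_j$ be three times this value when $Z$ reveals the pair, and $0$ otherwise. Then $m=5$ and $M=60$. For $K=64$ we get $\gamma s=1/9216000$, so \eqref{small} holds.
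\end{proof}

Several copies of this distribution, regarded as one, have the same property. Hence the rate that is lost can be arbitrarily large. One more output value per party restores the key, even in the presence of the leak in part (b).

\begin{remark}
Suppose that $S(X:Y\|Z)>0$, and take the sets of Theorem \ref{criterion}(ii). Alice outputs $0$ on $A_0$, $1$ on $A_1$, and a third symbol otherwise, and Bob does the same with $B_0$ and $B_1$. One copy of the resulting distribution satisfies (ii), so it has positive rate. Revealing the outputs to Eve with probability $\eta<1$ adds $-\log(1-\eta)$ to the Chernoff information. Replacing each set by its $k$-th Cartesian power multiplies both sides of (ii) by $k$, which absorbs this constant for large $k$.
\end{remark}

\begin{remark}
Some assumption on $P_{XYZ}$ is needed. Let $X=Y$ be a perfectly secret bit, and let $\oX$ and $\oY$ be the indicators of $X_\ep=0$ and $Y_\ep=1$. The outcome $(1,1)$ never occurs, and Eve cannot always distinguish $(1,0)$ from $(0,1)$. By Theorem \ref{criterion}, these bits have positive rate for every $\ep$.
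\end{remark}

The two-sided test in \cite[Section V]{KTV} relies on a statement attributed there to \cite{GRW02}: if the secret-key rate is positive, then some two-sided binarization has positive \textit{intrinsic information}. We do not prove or refute this exact statement, because our $\ep_0$ tends to $0$ with $\eta$. Theorem \ref{maintheorem} shows that it fails under either of two changes. It is false if intrinsic information is replaced by secret-key rate. It is also false, for each $\eta>0$, if Eve sees the bits with probability $\eta$. In particular, if it holds for the distribution of Corollary \ref{example}, then every binarization that witnesses it is bound secret.

\section{One-Sided Binarizations and Bound Secrecy}
\label{onesided}

For the one-sided test of \cite[Section VI]{KTV}, the corresponding statement has a short proof and needs no genericity. Call a binarization \textit{noisy} if all its transition probabilities lie in $[\frac14,\frac34]$.

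\begin{theorem}
\label{sound}
If $S(X:Y\|Z)>0$, then for some $N$ there is a noisy binarization $\oY$ of $Y^N$ with $I(X^N:\oY\downarrow Z^N)>0$.
\end{theorem}

\begin{proof}
Take the protocol of Theorem \ref{criterion}(iii) with $\delta<\frac14$. Then $P(K_A\ne K_B)\le\delta$, while
\[\sum_{\sigma,z}\min_{a\in\{0,1\}}P(K_A=K_B=a,\,F=\sigma,\,Z^N=z)\ge\tfrac12-\delta>\delta.\]
So for some transcript $\sigma$, the numbers $r_{ab}(z)=P(K_A=a,K_B=b,F=\sigma,Z^N=z)$ satisfy
\begin{equation}
\label{violation}
\sum_z\min\big(r_{00}(z),r_{11}(z)\big)>\sum_z\big(r_{01}(z)+r_{10}(z)\big).
\end{equation}
Collecting the probabilities of Alice's moves and of Bob's moves separately gives
\[r_{ab}(z)=\E\big[f_a(X^N)\,g_b(Y^N)\,\one_{\{Z^N=z\}}\big]\]
for some functions $f_a,g_b$ with values in $[0,1]$. Let Bob output $0$ with probability $\frac12+\frac14(g_0-g_1)(Y^N)$.

Suppose that the intrinsic information is $0$. Then some channel output $\oZ$ of $Z^N$ makes $X^N$ and $\oY$ conditionally independent. Define $r_{ab}(\overline z)$ as above, with $\oZ$ in place of $Z^N$. This cannot decrease the left side of \eqref{violation} and does not change the right side, so the inequality still holds.

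By conditional independence, $\E[g_0-g_1\,|\,X^N,\oZ=\overline z]$ is a number $t(\overline z)$ that does not depend on $X^N$. Therefore
\[r_{00}(\overline z)-r_{01}(\overline z)=t(\overline z)\,\E[f_0\one_{\{\oZ=\overline z\}}],\qquad
r_{11}(\overline z)-r_{10}(\overline z)=-t(\overline z)\,\E[f_1\one_{\{\oZ=\overline z\}}].\]
At least one of these is nonpositive, so $\min(r_{00},r_{11})\le r_{01}+r_{10}$ at every $\overline z$. Summing over $\overline z$ contradicts \eqref{violation}.
\end{proof}

The first conjecture of \cite[Section VI]{KTV} asserts that every one-sided binarization of a certain $3\times3$ distribution, at every block length, has intrinsic information $0$. That distribution is the member $\alpha=4$ of the family shown to have positive rate in \cite[Theorem 2]{PGR}. So Theorem \ref{sound}, combined with that result, shows that the conjecture is false.

The secrecy found by Theorem \ref{sound} need not be extractable.

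\begin{theorem}
\label{creates}
Let $P_{XYZ}$ be generic with $S(X:Y\|Z)>0$, and let $\ep$ satisfy \eqref{small} with $K=64$. Then $S(X_\ep^N:\oY\|Z_\ep^N)=0$ for every $N$ and every noisy binarization $\oY$ of $Y_\ep^N$. For some $N$ and some such $\oY$, the distribution of $(X_\ep^N,\oY,Z_\ep^N)$ is bound secret.
\end{theorem}

\begin{proof}
Let $\Theta=(X_\ep^N,\oY)$, all of whose values have positive probability. Define $V^o$ by \eqref{conditioned}. For $\theta=(x,b)$, the entry $V^o_\theta$ is the product of $\rho=P(X_\ep^N=x\,|\,O=o,X_{\ep,i})$ and a factor in $[\frac14,\frac34]$. Bob's loss in copy $i$ is independent of $X_{\ep,i}$, so
\[c_\theta\le\tfrac34\,\ep\,\E[\rho]\le3\ep\,p_\theta\le sp_\theta,\]
where the last step uses \eqref{small} and $\gamma\le\frac13$. Thus Lemma \ref{diluted}, which holds in every dimension $d$, applies at every step of the proof of Lemma \ref{hybrid}. The proof of Theorem \ref{maintheorem}(a) then shows that the rate is $0$.

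The lossy version itself has positive rate. So Theorem \ref{sound} supplies a noisy binarization with positive intrinsic information.
\end{proof}

\section{Conclusion}

We have shown that a secret key can be lost under every two-sided binarization of every number of copies. This happens for the heavily lossy versions of all generic distributions with positive secret-key rate. Three is therefore the least $k$ such that a positive rate always survives some local compression to $k$ values per party. The one-sided intrinsic-information test detects every key, although what it detects may be bound secrecy.

Two questions remain open. The first is whether part (b) of Theorem \ref{maintheorem} holds with $\eta=0$. The second is whether the noise assumption can be removed from Theorem \ref{creates}. Finally, the candidate distributions of \cite{GRW02,RW03} are not generic, so Theorem \ref{maintheorem} does not settle the two-sided conjectures that \cite{KTV} makes about them.

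\end{document}
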